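# REUSABLE SCHRÖDINGER BRIDGES FROM ENSEMBLES OF COARSE PARTITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reusable Schrödinger bridge solver groups states into cells, couples the cell masses, and lifts the result to the prescribed fine marginals. With one partition, accuracy for all endpoint pairs can require exponentially many cells in the dimension. What changes if several lifts are averaged? We show that averaging adds exactly one term to the interactions that can be represented. A family of positive kernels can be served at every accuracy by a size-independent number of cells if and only if its log-kernels are uniformly approximable by endpoint terms, a coarse interaction, and an inner product of bounded vectors. This includes Brownian references on a ball in any dimension and every Markov reference with bounded interaction on each half of the horizon. For these references, $O(\delta^{-1}\log N)$ partitions of the $N$ states give Kullback–Leibler (KL) error $\delta$ on all queries, with exact marginals. The number of cells depends sharply on the coarse solver. Positive coarse kernels need $\exp(\Theta(\delta^{-1/2}))$ cells in the worst case. Scaling complex coarse kernels and taking real parts needs only $\delta^{-O(1)}$, and no coarse solver achieves subpolynomial growth.

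## 1 INTRODUCTION

Schrödinger bridges adapt a reference process to prescribed initial and final laws. When one reference serves many endpoint pairs, Anonymous (2026) proposes to partition the states once, solve each query on the cells, and distribute the resulting masses by the endpoint conditionals. This conditional lift has exact marginals, and its iterations never visit the fine states. The same work proves a converse: if two states with different pairing preferences share a cell, a query on two states per side detects the loss. Uniform accuracy therefore costs a covering number of the reference.

The converse uses a pair of states that the partition merges. Yet an average of couplings is again a coupling, so lifts from different partitions can be averaged without disturbing the marginals. A pair merged by one partition may be separated by most of the others. Which references become reusable in this way, and how small can the coarse problems be?

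We answer the first question by a criterion and a converse. The new interactions are bounded inner products, which are the interactions of Brownian motion in a Hilbert space. The Markov property also produces them, without any separation of time scales.

The answer to the second question depends on the solver (Table 1). Each partition sees a noisy version of the interaction. With positive coarse kernels, the variance of this noise survives averaging as a bias. Complex weights cancel the variance and many higher moments, while each member still returns a nonnegative coupling.

Table 1: Cells per partition for worst-query KL error $\delta$ on the Brownian references of Section 7, with $\delta$ small and dimension $d\ge1/\delta$.

| Representation | Cells |
|---|---|
| One partition, any coarse solver | at least $e^{d/8}$ |
| Ensemble, positive coarse kernels | $\exp(\Theta(\delta^{-1/2}))$ |
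| Ensemble, any coarse solver | $\delta^{-\Theta(1)}$, attained by complex kernels |

**We make four contributions.** (i) We characterize the families of references that admit size-independent ensembles. (ii) We show that two bounded Markov steps always qualify, whereas one step need not. (iii) We construct a solver with polynomially many cells. (iv) We prove the lower bounds in Table 1 and show that the factor $\log N$ in the number of partitions is necessary.

## 2 Related Work

The closest work is Anonymous (2026), from which we take the conditional lift, the interaction residual, the worst-query risk, and the two-point test. Its bounds relate the size of one partition to packing and covering numbers. Quantized bridges (Fuchs et al., 2026) and the coarse stage of FlashSinkhorn 2 (Ye et al., 2026) also control error through cell radii. Our cells need not be small, and their number depends on neither the dimension nor the number of states. Transport plans have been averaged over minibatches (Fatras et al., 2020) and lifted from random projections (Liu et al., 2025). Those averages define new couplings, whereas ours must approximate the bridge for every query.

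Nyström factors and positive random features accelerate Sinkhorn scaling by approximating the kernel (Altschuler et al., 2019; Scetbon & Cuturi, 2020). Under a boundedness condition, logarithmically many features suffice, but every iteration still acts on all fine states. We study solvers whose optimization sees only cell masses, and we claim no running-time advantage over these methods.

Our criterion adapts the relation between randomized communication and the factorization norm $\gamma_2$ (Linial & Shraibman, 2009; Hambardzumyan et al., 2023). The additional difficulty is that log-kernels are unbounded and queries reveal only saturating functions of their cross-ratios. We also use Grothendieck's inequality (Krivine, 1979), the sampling argument of Newman (1991), and the approach of Hadar et al. (2019) to lower bounds for correlation estimation.

Complex noise is a classical device for unbiased estimation (Stefanski, 1989). Our weights come from the zeros of the truncated exponential (Szegő, 1924), and weights with prescribed power sums occur in approximation theory (Danchenko, 2008). Local analyticity of entropic transport in the temperature is known (Carlier et al., 2023; Peyré, 2025, Section 8.10). Here we need an expansion in all kernel entries that is uniform in the marginals, the number of states, and the size of the coarse interaction.

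## 3 Problem setup

Let $K\in\mathbb R_{>0}^{N\times N}$ be the endpoint kernel of the reference, with $N\ge2$, and put $L=\log K$ entrywise. A query is a pair of probability vectors $(\mu,\nu)$, which may contain zeros. For a real matrix $h$, let $\mathsf S(h)$ be the unique coupling of $\mu,\nu$ of the form $e^{h_{ij}+u_i+v_j}$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$. The bridge coupling is $Q=\mathsf S(L)$.

For a partition $q:[N]\to[B]$ and a coupling $\Gamma$ of $q_\#\mu$ and $q_\#\nu$, the conditional lift is
$$
P_{ij}=\Gamma_{q(i)q(j)}\,\frac{\mu_i}{(q_\#\mu)_{q(i)}}\,\frac{\nu_j}{(q_\#\nu)_{q(j)}} .
$$
Let $\mathcal G_q$ be the space of real matrices $a_i+b_j+c_{q(i)q(j)}$, and put $\eta_q(K)=\inf_{G\in\mathcal G_q}\|L-G\|_\infty$. For $G\in\mathcal G_q$, the lift of the Sinkhorn scaling of $e^c$ equals $\mathsf S(G)$, since it has the required form and marginals.

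A *$B$-cell member* is a partition into at most $B$ cells together with any rule that maps two coarse marginals to a coupling of them. It is *positive* if the rule scales a fixed positive matrix. An *ensemble* is a finitely supported probability law on members, chosen from $K$ alone. If member $\omega$ returns the lift $P^\omega$, the ensemble returns $\bar P=\mathbb EP^\omega$. Its *risk* is
$$
\sup_{\mu,\nu}\ \mathrm{KL}(\bar P\|Q)\vee\mathrm{KL}(Q\|\bar P).
$$
Write $\mathcal R_B(K)$ for the infimum of the risk over $B$-cell ensembles, and $\mathcal R_B^+(K)$ for the infimum over ensembles of positive members.

The coupling $\bar P$ has marginals $\mu,\nu$ exactly, and one sample from it requires solving only one member. Attaching the conditional reference paths to $\bar P$ and $Q$ preserves both divergences. All results therefore hold for path laws as well.

## 4 Averaging adds one term to the coarse interaction

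For a real matrix $X$, the factorization norm is
$$
\gamma_2(X)=\min\Big\{\max_i|\phi_i|\,\max_j|\psi_j|:\ X_{ij}=\langle\phi_i,\psi_j\rangle\Big\},
$$
where the Euclidean vectors may have any dimension. We enlarge the residual by allowing such a term:
$$
\eta_{m,\lambda}(K)=\inf\big\{\|L-G-X\|_\infty:\ q_0:[N]\to[m],\ G\in\mathcal G_{q_0},\ \gamma_2(X)\le\lambda\big\}.
$$
No bound is imposed on $G$, so the coarse dynamics may be arbitrarily metastable.

**Theorem 4.1** (Ensemble criterion and converse)**.**

*(a) For every positive kernel, all integers $m,n\ge1$, and every $\lambda>0$,*
$$
\mathcal R^+_{4^nm}(K)\le\tfrac12\Big(\eta_{m,\lambda}(K)+\frac{4\lambda}{\sqrt n}\Big)^2 .
$$

*(b) For every $B$, $0<\delta<1/8$, and $\varepsilon>0$, there is $\lambda=\lambda(B,\delta,\varepsilon)$ such that every positive kernel, of any size, with $\mathcal R_B(K)<\delta$ satisfies*
$$
\eta_{B,\lambda}(K)\le2\operatorname{artanh}\sqrt{8\delta}+\varepsilon .
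$$

**Proof idea.** A bounded inner product is an average of products of signs, and a few sampled signs define a partition. Conversely, among $B+1$ states some pair often shares a cell. This forces one fixed partition with bounded residual. Two-point queries then estimate that residual from boundedly many cell labels, which yields the factorization (Appendices B.1 and B.2).

For a family $\mathcal K$ of positive kernels, put
$$
\eta_\infty=\inf_{m,\lambda}\sup_{K\in\mathcal K}\eta_{m,\lambda}(K),\qquad
\mathcal R_\infty=\inf_B\sup_{K\in\mathcal K}\mathcal R_B(K),
$$
and define $\mathcal R^+_\infty$ in the same way. Taking limits in Theorem 4.1 gives the characterization.

**Corollary 4.2** (Size-independent reuse)**.** *Every family satisfies*
$$
\tfrac18\tanh^2(\eta_\infty/2)\le\mathcal R_\infty\le\mathcal R^+_\infty\le\tfrac12\eta_\infty^2 .
$$
*In particular, every accuracy is attainable with a size-independent number of cells if and only if $\eta_\infty=0$.*

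## 5 Two Markov steps produce the new term

We say that $K$ has *analytic type* $(m,\lambda,\mathcal I,\Theta)$ if
$$
L_{ij}=G_{ij}+\Theta(X_{ij}),\qquad G\in\mathcal G_{q_0},\quad \gamma_2(X)\le\lambda,\quad X_{ij}\in\mathcal I, \tag{1}
$$
where $q_0$ has at most $m$ cells, $\lambda>0$, $\mathcal I$ is a compact interval, and $\Theta$ is real analytic near $\mathcal I$. A family of fixed type has $\eta_\infty=0$, because polynomials approximate $\Theta$ and $\gamma_2$ is submultiplicative under entrywise products.

The Brownian kernel $\exp(-|x_i-x_j|^2/2T)$ on points in a ball of radius $R$ has this form in every dimension, with $m=1$, $\lambda=R^2/T$, and $\Theta(x)=x$. The next result needs no geometry.

**Proposition 5.1** (Two steps suffice)**.** *Let $K=K'K''$ be a product of positive kernels with $\eta_{q_0}(K')\vee\eta_{q_0}(K'')\le A_0$ for an $m$-cell partition $q_0$. Then $K$ has analytic type $(m,\ me^{2A_0},\ [e^{-2A_0},e^{2A_0}],\ \log)$.*

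The sum over the midpoint of the path is the inner product. Anonymous (2026) uses fast mixing to make the residual small. For ensembles, any fixed bound on the half-horizon residuals gives arbitrary accuracy. Both the second step and the averaging are needed.

**Proposition 5.2** (One step or one partition does not suffice)**.** *Let $\mathsf H_N$ be the Sylvester–Hadamard matrix and $K_N=\mathbf 1\mathbf 1^\top+\mathsf H_N/2$, whose one-cell residual is at most $\frac12\log3$. The family $\{K_N\}$ has $\eta_\infty=\frac12\log 3$. For $K_N^2$, every single member with fewer than $N-1$ cells has risk at least $\log\cosh(\frac12\log\frac54)$.*

A Doob transform makes $K_N$ a reversible Markov matrix and changes none of these quantities.

## 6 An offline/online solver with complex coarse kernels

Fix a representation (1), and let $c$ be the coarse part of $G$. By Grothendieck's inequality there are random vectors $s,t\in\{\pm1\}^N$ with $X=2\lambda\,\mathbb E\,st^\top$. For integers $k,J\ge1$, factor
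$$
\sum_{j=0}^k\frac{x^j}{j!}=\prod_{l=1}^k(1+\zeta_lx).
$$
Put $n=kJ$, and let $w_1,\dots,w_n$ list each $\zeta_l/J$ exactly $J$ times. Appendix B.5 shows that
$$
\sum_lw_l=1,\qquad \sum_lw_l^j=0\quad(2\le j\le k),\qquad |w_l|\le4/n. \tag{2}
$$
The case $k=1$ is ordinary averaging. Let $\pi$ be the nearest-point projection of $\mathbb C$ onto $\{\zeta:\operatorname{dist}(\zeta,\mathcal I)\le r\}$. The radius $r>0$ depends only on the type and is fixed in Appendix B.5.

**Algorithm 1** One member of the ensemble

*Offline stage*

1. Draw independent copies $(s^l,t^l)$, $l\le n$. Label state $i$ by $q(i)=(q_0(i),s_i^1,t_i^1,\dots,s_i^n,t_i^n)$, which gives $B=4^nm$ labels.
2. Form $\widetilde X=2\lambda\sum_lw_l\,s^l(t^l)^\top$, which is constant on cell pairs. Store the complex coarse log-kernel $h=c+\Theta(\pi(\widetilde X))$.

*Online stage*

3. Aggregate the endpoints and scale $e^{\operatorname{Re}h}$ to the coarse marginals, obtaining $\Gamma_0$.
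4. Let $\Pi$ be the orthogonal projection in $L^2(\Gamma_0)$ onto matrices $u_a+v_b$. From $z=0$, iterate to convergence
$$z\leftarrow \mathrm i\,(\mathrm{Id}-\Pi)\operatorname{Im}h-\Pi(e^z-1-z).$$
5. **Return** the conditional lift of $\operatorname{Re}(\Gamma_0e^z)$, with the product taken entrywise.

Step 4 contracts by a factor $1/2$ and scales the complex kernel $e^h$ to the real marginals. Its limit satisfies $|z|\le1/4$, so step 5 returns a probability coupling. A member reads the endpoints in $O(N)$ operations, and all its other online work is on $B\times B$ arrays.

**Theorem 6.1** (Cells and partitions)**.** *For each analytic type there is a constant $C$ with the following property. For every kernel of that type and every $0<\delta\le1/2$, Algorithm 1 gives equally weighted ensembles with at most $C\delta^{-1}\log N$ members and risk at most $\delta$, using either*

*(a) positive members with $B\le\exp(C\delta^{-1/2})$, by taking $k=1$; or*

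*(b) members with $B\le\delta^{-C}$, by taking $k$ of order $\log(1/\delta)$.*

**Proof idea.** The bridge is an absolutely convergent power series in the entries of $X$, uniformly over queries. By (2), every polynomial of degree at most $k$ is estimated without bias by evaluating it at $\widetilde X$. The remaining bias is exponentially small in $k$, while $\log B$ is linear in $k$. The few entries on which $\widetilde X$ is inaccurate are handled by an $L^2$ stability estimate (Appendices B.4 and B.5).

## 7 Brownian references show that the rates are sharp

On $\{\pm1\}^d$, let $K^{d,\lambda}(x,y)=\exp(\lambda\langle x,y\rangle/d)$. Up to a constant, this is the Brownian kernel at horizon $1/\lambda$ on the unit vectors $x/\sqrt d$. Its analytic type does not depend on $d$.

**Theorem 7.1** (Lower bounds)**.** *Fix $\lambda>2$. There are $c_\lambda,\delta_\lambda>0$ such that, for $0<\delta\le\delta_\lambda$ and $d\ge1/\delta$, every $B$-cell ensemble for $K^{d,\lambda}$ with $M$ members and risk at most $\delta$ satisfies*

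*(a) $M\log B\ge d/8$;*

*(b) $B\ge c_\lambda\,\delta^{-(\lambda-2)/4}$;*

*(c) $\log B\ge c_\lambda\,\delta^{-1/2}$, if its members are positive.*

Thus both parts of Theorem 6.1 have the optimal order of $\log B$. Since $N=2^d$, the factor $\log N$ is also necessary for bounded $B$.

Part (b) comes from a complex pole of the two-point bridge. Part (c) uses queries with unequal weights, which reveal the variance of a positive member's answer from the ensemble average alone. Positive members must therefore be individually accurate. Complex members are free of this constraint.

## 8 Conclusion

Averaging conditional lifts removes the covering-number barrier exactly for references that are close to a coarse interaction plus a bounded inner product. Brownian references and two-step Markov references belong to this class. For them, complex coarse kernels reduce the worst-case number of cells from exponential to polynomial in the accuracy. These results are theoretical. The exponent in Theorem 6.1(b) is large, and we have not determined its optimal dependence on $\lambda$, for which Theorem 7.1(b) gives only a linear lower bound.

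## REFERENCES

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4, 1976.

J. Altschuler, F. Bach, A. Rudi, and J. Niles-Weed. Massively scalable Sinkhorn distances via the Nyström method. In *NeurIPS*, 2019.

Anonymous. Reusable Schrödinger bridges from coarse endpoint interactions. Submission to ICLR 2027, 2026.

G. Carlier, P. Pegon, and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calculus of Variations and Partial Differential Equations*, 62, 2023.

V. I. Danchenko. Approximation properties of sums of the form $\sum_k\lambda_kh(\lambda_kz)$. *Mathematical Notes*, 83, 2008.

K. Fatras, Y. Zine, R. Flamary, R. Gribonval, and N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. In *AISTATS*, 2020.

T. Fuchs, F. Kalinke, and N. Klein. QDSB: Quantized diffusion Schrödinger bridges. arXiv:2605.11983, 2026.

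U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019. arXiv:1901.09100.

L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel Journal of Mathematics*, 253, 2023.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 34, 2009.

X. Liu, R. Díaz Martín, Y. Bai, A. Shahbazi, M. Thorpe, A. Aldroubi, and S. Kolouri. Expected sliced transport plans. In *ICLR*, 2025.

I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39, 1991.

G. Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.

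M. Scetbon and M. Cuturi. Linear time Sinkhorn divergences using positive features. In *NeurIPS*, 2020.

L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, 18, 1989.

G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsberichte der Berliner Mathematischen Gesellschaft*, 23, 1924.

F. X.-F. Ye, Y. C. F. Lim, N. Wang, and D. Wertheimer. FlashSinkhorn 2: Block-sparse entropic optimal transport. arXiv:2610.02395, 2026.

# Appendix

## A Notation and standard results

Couplings are restricted to the active rectangle $\operatorname{supp}\mu\times\operatorname{supp}\nu$. Functions of matrices, and products such as $Qe^z$, are entrywise. A real or complex matrix is *additive* if it has the form $u_i+v_j$. Two matrices with equal marginals integrate additive matrices equally.

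Besides the inequalities of Hoeffding, Chernoff, and Pinsker, we use the following facts.

**(F1)** The function $\gamma_2$ is a norm with $\|X\|_\infty\le\gamma_2(X)$, and the trace norm of an $N\times N$ matrix is at most $N\gamma_2(X)$. If $X$ has at most $b$ distinct rows or at most $b$ distinct columns, then $\gamma_2(X)\le\sqrt b\,\|X\|_\infty$. For the last claim, use one basis vector for each class.

**(F2)** If $\gamma_2(X)\le\lambda$, then $X/(2\lambda)$ lies in the convex hull of $\{st^\top:s,t\in\{\pm1\}^N\}$. This is Grothendieck's inequality with $K_G<2$ (Krivine, 1979).

**(F3)** Let $(x_l,y_l)_{l\le d}$ be independent pairs of uniform signs with correlation $\rho$. Every function $\ell$ of $y$ satisfies $I(x;\ell)\le\rho^2I(y;\ell)$ (Ahlswede & Gács, 1976; Hadar et al., 2019, equation (10)).

**(F4)** Let $g$ be entire, with $|g|\le a$ on $[-1,1]$ and $|g|\le b$ on the upper unit semicircle. For $0<y<1$, we have $|g(\mathrm iy)|\le a^{1-\vartheta}b^\vartheta$, where $\vartheta=\frac4\pi\arctan y$. This is the two-constants theorem for the half-disc.

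## B Proofs

### B.1 The criterion

The first lemma is the moment bound of Anonymous (2026, Theorem 4.4), applied under the coupling that does not depend on the random partition.

**Lemma B.1** (Moment bounds)**.** *Let $U=\mathsf S(h)$, $V=\mathsf S(h+g)$, and $\mathcal M(\theta)=\log\mathbb E_Ue^{\theta(g-\mathbb E_Ug)}$. Then $\mathrm{KL}(U\|V)\le\mathcal M(1)$ and $\mathrm{KL}(V\|U)\le\mathcal M(2)$.*

*Proof.* Since $\log(V/U)-g$ is additive, the two divergences sum to $\mathbb E_Vg-\mathbb E_Ug$. The entropy variational formula gives $\theta(\mathbb E_Vg-\mathbb E_Ug)\le\mathrm{KL}(V\|U)+\mathcal M(\theta)$. Take $\theta=1$ and $\theta=2$. □

*Proof of Theorem 4.1(a).* Take any admissible $q_0,G,X$, and put $E=G+X-L$ and $\eta=\|E\|_\infty$. Draw $n$ sign pairs from (F2), form $q$ and $\widetilde X$ as in Algorithm 1 with $w_l=1/n$, and put $\xi=\widetilde X-X$. Then $G+\widetilde X\in\mathcal G_q$, so $P=\mathsf S(L+E+\xi)$ is the output of a positive member with $4^nm$ cells.

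Each $\xi_{ij}$ is centered and satisfies $\mathbb Ee^{\theta\xi_{ij}}\le e^{\theta^2\sigma^2/2}$ with $\sigma=2\lambda/\sqrt n$. Put $Q_0=\mathsf S(L+E)$. Lemma B.1, Jensen's inequality, and Hoeffding's lemma give
$$
\mathbb E\,\mathrm{KL}(Q\|P)\le\tfrac12(\eta^2+\sigma^2),\qquad
\mathbb E\,\mathrm{KL}(P\|Q_0)\le2\sigma^2,\qquad
\mathrm{KL}(Q_0\|Q)\le\tfrac12\eta^2 .
$$
Moreover,
$$
\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|Q_0)+\mathrm{KL}(Q_0\|Q)+\langle P-Q_0,E\rangle .
$$
By Pinsker's inequality, the last term has mean at most $2\sigma\eta$. Both expected divergences between $P$ and $Q$ are therefore at most $\frac12(\eta+2\sigma)^2$. Convexity of KL in each argument transfers the bound to $\bar P$. □

### B.2 The converse

Consider the query that is uniform on rows $i,i'$ and on columns $j,j'$. Put $\chi=L_{ij}+L_{i'j'}-L_{ij'}-L_{i'j}$. A coupling is determined by
$$
\tau=P_{ij}+P_{i'j'}-P_{ij'}-P_{i'j}\in[-1,1].
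$$
The bridge has entries $e^{\pm\chi/4}/(4\cosh(\chi/4))$, so its statistic is $\tanh(\chi/4)$.

The statistic $\tau^\omega$ of a member depends only on the four cell labels. It vanishes if the two rows, or the two columns, share a cell. We also set $\tau^\omega=0$ when $i=i'$ or $j=j'$, in which case $\chi=0$. If the risk is at most $\delta$, then $\bar\tau=\mathbb E\tau^\omega$ satisfies
$$
|\bar\tau-\tanh(\chi/4)|\le\sqrt{2\delta},\qquad
\log\cosh(\chi/4)-\bar\tau\chi/4\le\delta . \tag{3}
$$
The first bound is Pinsker's inequality. In the second, the left side equals $\mathrm{KL}(\bar P\|Q)-\mathrm{KL}(\bar P\|\mu\otimes\nu)$.

*Proof of Theorem 4.1(b).* Fix a $B$-cell ensemble with risk at most $\delta$.

**Step 1: a fixed partition with bounded residual.** Let $d_K(i,i')$ be the largest $|\chi|$ among rectangles having $i,i'$ as their two rows or as their two columns. Among any $B+1$ states, some pair shares a cell with probability at least $\binom{B+1}2^{-1}\ge B^{-2}$. Every rectangle on that pair has $|\bar\tau|\le1-B^{-2}$. Since $\log\cosh u\ge|u|-\log2$, (3) gives
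$$
|\chi|\le4B^2(\delta+\log2)\le D:=4B^2 .
$$
A maximal set of states with pairwise distances greater than $D$ therefore has at most $B$ elements. Assign each $i$ to such a center $o(i)$ with $d_K(i,o(i))\le D$. Choose $a_i,b_j$ so that
$$
Y_{ij}=L_{ij}-L_{o(i)j}-a_i,\qquad X'_{ij}=L_{o(i)j}-L_{o(i)o(j)}-b_j
$$
are bounded in absolute value by $D/2$. Then $L=G+X'+Y$, where $G_{ij}=a_i+b_j+L_{o(i)o(j)}$. The matrix $X'$ has at most $B$ distinct rows, so $\gamma_2(X')\le D\sqrt B/2$.

**Step 2: estimating $Y$ from labels.** Fix $\alpha>0$ with $\sqrt{8\delta}+3\alpha<1$. For each row $i$, choose a set $T_i$ of at most $D/\alpha+1$ columns such that every $Y_{ij}$ is within $\alpha$ of some $Y_{ij'}$ with $j'\in T_i$. The rectangle with rows $i,o(i)$ and columns $j,j'$ has $\chi=Y_{ij}-Y_{ij'}$. Draw $n$ independent members, and let $\widehat\tau_{ijj'}$ be the average of their statistics on this rectangle.

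Call $y\in[-D/2,D/2]$ *consistent* for $(i,j)$ if it is within $\alpha$ of some $Y_{ij'}$ with $j'\in T_i$, and
$$
\big|\tanh\big((y-Y_{ij'})/4\big)-\widehat\tau_{ijj'}\big|\le\sqrt{2\delta}+\alpha\qquad\text{for all }j'\in T_i .
$$
By (3) and Hoeffding's inequality, $Y_{ij}$ is consistent except with probability at most $2(D/\alpha+1)e^{-n\alpha^2/2}$. Choose $n=n(B,\alpha)$ so that this is at most $\alpha/D$.

If $y$ and $y'$ are both consistent, compare their inequalities at a column $j'\in T_i$ with $|y-Y_{ij'}|\le\alpha$. As $\tanh$ is $1$-Lipschitz, this gives $\tanh(|y-y'|/4)\le\sqrt{8\delta}+3\alpha$. Let $\widehat Y_{ij}$ be the midpoint of the smallest and largest consistent values, or zero if there are none. Then
$$
\|\mathbb E\widehat Y-Y\|_\infty\le2\operatorname{artanh}(\sqrt{8\delta}+3\alpha)+\alpha .
$$
The entry $\widehat Y_{ij}$ depends on $j$ only through its $n$ cell labels. Hence $\widehat Y$ has at most $B^n$ distinct columns, and (F1) gives $\gamma_2(\mathbb E\widehat Y)\le DB^{n/2}/2$. Take $X=X'+\mathbb E\widehat Y$ and $\lambda=DB^{n/2}$, with $\alpha$ small in terms of $\delta$ and $\varepsilon$. □

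### B.3 Markov references

*Proof of Proposition 5.1.* The residual infima are attained, so we can write
$$
K'_{iz}=e^{a_i}F_{q_0(i)}(z)f_i(z),\qquad K''_{zj}=e^{b_j}F'_{q_0(j)}(z)g_j(z),
$$
with $F_a,F'_b>0$ and $e^{-A_0}\le f_i,g_j\le e^{A_0}$. Put $W_{ab}=\sum_zF_a(z)F'_b(z)$, and let $p_{ab}=F_aF'_b/W_{ab}$, a probability vector. For $a=q_0(i)$ and $b=q_0(j)$,
$$
K_{ij}=e^{a_i+b_j}W_{ab}X_{ij},\qquad X_{ij}=\mathbb E_{p_{ab}}[f_ig_j]\in[e^{-2A_0},e^{2A_0}].
$$
In $\bigoplus_{a,b}L^2(p_{ab})$, let $\phi_i$ equal $f_i$ in the summands with $a=q_0(i)$ and zero elsewhere. Let $\psi_j$ equal $g_j$ in the summands with $b=q_0(j)$ and zero elsewhere. Then $X_{ij}=\langle\phi_i,\psi_j\rangle$, and all these vectors have norm at most $\sqrt m\,e^{A_0}$. □

*Proof of Proposition 5.2.* Up to a constant, $\log K_N=b\,\mathsf H_N$ with $b=\frac12\log3$, so $\eta_\infty\le b$. Suppose $\|b\mathsf H_N-G-X\|_\infty=\eta\le b$, where $G$ uses $m$ cells and $\gamma_2(X)\le\lambda$. Then $G$ has rank at most $m+2$ and entries bounded by $2b+\lambda$. With (F1), this shows that $G+X$ has trace norm $O_{m,\lambda}(N)$. Since $\mathsf H_N$ has operator norm $\sqrt N$,
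$$
(b-\eta)N^2\le\langle\mathsf H_N,G+X\rangle=O_{m,\lambda}(N^{3/2}).
$$
Letting $N\to\infty$ gives $\eta_\infty=b$.

Next, $\mathsf H_N^2=N\,\mathrm{Id}$ and $\mathsf H_N\mathbf 1=Ne_1$. Thus $(K_N^2)_{ij}=N(1+\frac14\mathbf 1_{i=j})$ for $i,j\ne1$. With fewer than $N-1$ cells, two of these states share a cell. Use them as both rows and columns in (3), where $\bar\tau=0$ and $\chi=2\log\frac54$. □

### B.4 Uniform complex scaling

Fix $G\in\mathcal G_{q_0}$ with $m$ cells and a number $A>0$. Put
$$
\mathcal H=\{h\text{ real}:\|h-G\|_\infty\le A\},\qquad \kappa=(2e^{4A}+4)^{2m},\qquad \varepsilon_0=\frac1{16\kappa^2}.
$$
For $h\in\mathcal H$, let $\Pi_h$ be the orthogonal projection in $L^2(\mathsf S(h))$ onto additive matrices. The three lemmas below hold for every query.

**Lemma B.2** (Bounded projection)**.** *For $h,h'\in\mathcal H$,*
$$
\|\Pi_h\|_{\infty\to\infty}\le\kappa,\qquad \|\log\mathsf S(h)-\log\mathsf S(h')\|_\infty\le(1+\kappa)\|h-h'\|_\infty .
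$$

*Proof.* Let $U=\mathsf S(h)$, let $g$ be real with $\|g\|_\infty\le1$, and write $(\Pi_hg)_{ij}=u_i-v_j$. On the disjoint union of active rows and columns, let $f$ equal $u$ on rows and $v$ on columns, normalized by $\min f=0$. The normal equations say that $U_{ij}(u_i-v_j-g_{ij})$ has zero row and column sums. In particular, $f(x)$ is within $1$ of the conditional mean, under $U$, of $f$ at the partner of $x$.

Two rows in one cell have conditional laws within a factor $e^{4A}$ of each other, because their log-ratio has oscillation at most $4A$. The same holds for two columns in one cell. For such $x,x'$, nonnegativity of $f$ gives $f(x)\le1+e^{4A}(1+f(x'))$, and hence
$$
1+f(x)\le(e^{4A}+2)(1+f(x')). \tag{4}
$$

Now take $0\le\theta<\max f$. Add the row equations with $u_i>\theta$ and subtract the column equations with $v_j>\theta$. Only pairs $(i,j)$ separated by $\theta$ remain, and each contributes $U_{ij}(|u_i-v_j|\pm g_{ij})$. At least one such pair exists, and the sum is zero. Some separated pair therefore has $|u_i-v_j|\le1$, so consecutive values of $f$ differ by at most $1$.

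The values of $\log(1+f)$ thus start at zero and have gaps of at most $\log2$. By (4), they lie in $2m$ intervals of length $\log(e^{4A}+2)$. It follows that $1+\max f\le\kappa$, which proves the first bound.

Along the segment $h_\theta$ from $h$ to $h'$, the scaling is smooth by the implicit function theorem. Differentiating its marginal constraints gives $\partial_\theta\log\mathsf S(h_\theta)=(\mathrm{Id}-\Pi_{h_\theta})(h'-h)$. Integration proves the second bound. □

The norm $\|\Pi_h\|_{\infty\to\infty}$ is the largest absolute row sum of a real matrix. The same bound therefore applies when $\Pi_h$ acts on arrays with entries in any normed space.

**Lemma B.3** (Complex scaling)**.** *Let $h\in\mathcal H$. Let $E$ be an array with entries of norm at most $\varepsilon_0$ in a commutative unital complex Banach algebra. Then*
$$
z\mapsto(\mathrm{Id}-\Pi_h)E-\Pi_h(e^z-1-z)
$$
*is a $\frac12$-contraction of the ball $\max_{ij}\|z_{ij}\|\le1/(4\kappa)$. If the algebra is $\mathbb C$, the fixed point has $z-E$ additive, and $\mathsf S(h)e^z$ has marginals $\mu,\nu$.*

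*Proof.* The image has norm at most $2\kappa\varepsilon_0+\kappa(4\kappa)^{-2}\le1/(4\kappa)$. The Lipschitz constant is at most $\kappa(e^{1/(4\kappa)}-1)\le\frac12$. At the fixed point, $z-E$ lies in the range of $\Pi_h$. Applying $\Pi_h$ to the fixed-point equation gives $\Pi_h(e^z-1)=0$, which is the marginal condition. □

**Lemma B.4** (Mean-square stability)**.** *Suppose $Qe^z$ and $Qe^{z'}$ have equal marginals and $z-z'-g$ is additive. If all entries of $z,z'$ satisfy $|\operatorname{Im}|\le1$ and $|\operatorname{Re}|\le A'$, then*
$$
\|e^z-e^{z'}\|_{L^2(Q)}\le2e^{3A'}\|g\|_{L^2(Q)} .
$$

*Proof.* Write $e^z-e^{z'}=b\,(z-z')$ with $b=\int_0^1e^{z'+\theta(z-z')}\,d\theta$. Then $\operatorname{Re}b\ge e^{-A'}/2$ and $|b|\le e^{A'}$. Equality of the marginals gives
$$
\mathbb E_Q\big[b\,|z-z'|^2\big]=\mathbb E_Q\big[b\,(z-z')\,\bar g\big].
$$
Taking real parts and applying Cauchy–Schwarz yields $\|z-z'\|_{L^2(Q)}\le2e^{2A'}\|g\|_{L^2(Q)}$. Multiply by the bound on $|b|$. □

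### B.5 Analysis of the solver

*Proof of Theorem 6.1.* Constants $C$ depend only on the analytic type. Put $A=1+\max_{\mathcal I}|\Theta|$, which determines $\kappa$ and $\varepsilon_0$. By Cauchy's estimates, we can choose $r>0$ such that $\Theta$ is holomorphic on the $3r$-neighborhood of $\mathcal I$ and
$$
\sum_{j\ge1}\frac{|\Theta^{(j)}(x)|}{j!}(2r)^j\le\varepsilon_0\qquad(x\in\mathcal I). \tag{5}
$$

**Step 1: the weights.** We have $\sum_l\log(1+\zeta_lx)=x+O(x^{k+1})$. Comparing coefficients gives the two identities in (2). For $|x|\le k/4$,
$$
\sum_{j>k}\frac{|x|^j}{j!}\le4^{-k}e^k<e^{-k/4}\le|e^x| .
$$
The truncated exponential has no zero in this disc, so $|\zeta_l|\le4/k$. This proves (2).

Put $\xi=\widetilde X-X=\sum_lw_l\big(2\lambda s^l(t^l)^\top-X\big)$. A joint cumulant of order $j$ of its entries equals $\sum_lw_l^j$ times the corresponding cumulant of the centered matrix $2\lambda st^\top-X$. All cumulants of orders $1,\dots,k$ therefore vanish. For multi-indices $\alpha$ on $[N]^2$, this gives
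$$
\mathbb E\,\xi^\alpha=0\qquad(1\le|\alpha|\le k). \tag{6}
$$
The bound on the weights, and Hoeffding's inequality for real and imaginary parts, also give
$$
|\xi_{ij}|\le12\lambda,\qquad \Pr(|\xi_{ij}|>r)\le4\exp\Big(-\frac{nr^2}{256\lambda^2}\Big). \tag{7}
$$

**Step 2: each member is valid.** Let $H=G+\Theta(\pi(\widetilde X))$. By (5), $\operatorname{Re}H\in\mathcal H$ and $\|\operatorname{Im}H\|_\infty\le\varepsilon_0$. Since $\operatorname{Re}H\in\mathcal G_q$, the coupling $P_0=\mathsf S(\operatorname{Re}H)$ is the lift of $\Gamma_0$.

Under a lift, the conditional law of one endpoint's cell given the other endpoint depends only on the latter's cell. Hence $\Pi_{\operatorname{Re}H}$ acts on arrays that are constant on cell pairs as the coarse projection $\Pi$ does. Step 4 of the algorithm is therefore the iteration of Lemma B.3 with base $\operatorname{Re}H$ and $E=\mathrm i\operatorname{Im}H$. Its limit $z_0$ satisfies $|z_0|\le1/4$, and the output $P=\operatorname{Re}(P_0e^{z_0})$ has marginals $\mu,\nu$.

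Put $z=\log(P_0/Q)+z_0$. Then $z-(H-L)$ is additive and $|\operatorname{Im}z|\le1/4$. Lemma B.2 gives $|\operatorname{Re}z|\le A':=2A(1+\kappa)+1$. In particular,
$$
P/Q=\operatorname{Re}e^z\ge e^{-A'}/2 . \tag{8}
$$

**Step 3: a query-independent risk bound.** Define $\xi^\flat_{ij}=\xi_{ij}\mathbf 1\{|\xi_{ij}|\le r\}$ and $E^\flat=\Theta(X+\xi^\flat)-\Theta(X)$. Let $z^\flat$ be the fixed point of Lemma B.3 with base $L$ and perturbation $E^\flat$. The matrix $H-L-E^\flat$ vanishes where $|\xi_{ij}|\le r$ and is bounded by $2A$ elsewhere. Lemma B.4 gives
$$
\|e^z-e^{z^\flat}\|_{L^2(Q)}^2\le C\sum_{ij}Q_{ij}\mathbf 1\{|\xi_{ij}|>r\}. \tag{9}
$$

Next use the Banach algebra of power series $\sum_\alpha c_\alpha y^\alpha$ in variables $(y_{ij})$, with norm $\sum_\alpha|c_\alpha|(2r)^{|\alpha|}$. By (5), Lemma B.3 applies with base $L$ and $E_{ij}=\Theta(X_{ij}+y_{ij})-\Theta(X_{ij})$. Evaluation at a point with $\|y\|_\infty\le2r$ is a contractive homomorphism, so it sends this fixed point to the scalar one. At $y=0$ the scalar fixed point is zero. Consequently,
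$$
e^{z^\flat_{ij}}=1+\sum_{\alpha\ne0}c_{ij,\alpha}(\xi^\flat)^\alpha,\qquad
\sum_{\alpha\ne0}|c_{ij,\alpha}|(2r)^{|\alpha|}\le e^{1/4}-1<1, \tag{10}
$$
where the coefficients depend on the query but not on the sampled signs.

For any probability law on the outcomes of the offline stage, define
$$
\beta=\sup_{\alpha\ne0}\big|\mathbb E(\xi^\flat/2r)^\alpha\big|,\qquad p=\max_{ij}\Pr(|\xi_{ij}|>r).
$$
Equations (9) and (10) give $\|\bar P/Q-1\|_{L^2(Q)}\le\beta+C\sqrt p$. Bounding each KL divergence by the corresponding $\chi^2$ divergence, and using (8) for the reverse direction, we obtain
$$
\text{risk}\le C(\beta^2+p). \tag{11}
$$

**Step 4: the two rates.** For (a), take $k=1$. Then $H$ is real and the members are positive. If $|\alpha|\ge2$, Cauchy–Schwarz bounds the moment in $\beta$ by $\max_{ij}\mathbb E|\xi_{ij}/2r|^2\le\lambda^2/(r^2n)$. If $|\alpha|=1$, (6) and (7) bound it by $6\lambda p/r$. Thus $\beta^2+p\le C/n^2$, which is at most $\delta$ for some $n=O(\delta^{-1/2})$.

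For (b), a monomial of degree greater than $k$ contributes at most $2^{-k}$ to $\beta$. If $1\le|\alpha|\le k$, then $(\xi^\flat)^\alpha=\xi^\alpha$ outside an event of probability at most $kp$, and $(\xi^\flat)^\alpha=0$ on that event. By (6) and (7), the contribution is at most $kp(1+6\lambda/r)^k$. Fix $J$ with
$$
\exp\big(Jr^2/(256\lambda^2)\big)\ge16(1+6\lambda/r).
$$
Since $n=kJ$ and $4k\le4^k$, (7) gives $kp(1+6\lambda/r)^k\le4^{-k}$. Hence $\beta^2+p\le2\cdot4^{-k}$. Taking $k=\lceil\log_4(2/\delta)\rceil$ makes this at most $\delta$, with $B=4^{kJ}m\le\delta^{-C}$.

**Step 5: few members.** In either case, draw $M=\lceil8\delta^{-1}\log N\rceil$ independent members. There are at most $N^{2j}$ monomials of degree $j$ in $\xi^\flat/2r$, each bounded by $2^{-j}$. By Hoeffding's inequality, the probability that any empirical moment differs from its mean by more than $\sqrt\delta$ is at most
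$$
\sum_{j\ge1}4N^{2j}\exp(-4^{j-1}M\delta)\le4\sum_{j\ge1}N^{-6j}<\tfrac12 .
$$
Since $p\le\delta$, Chernoff's inequality bounds the probability that any event $\{|\xi_{ij}|>r\}$ has empirical frequency above $6\delta$ by $N^22^{-6M\delta}<\frac12$. Some sample therefore has $\beta\le2\sqrt\delta$ and $p\le6\delta$ under its empirical law. By (11), its risk is at most $C\delta$. Rescaling $\delta$ completes the proof. □

### B.6 Lower bounds

*Proof of Theorem 7.1.* Constants depend only on $\lambda$, and $\delta$ is sufficiently small.

**(a)** A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. Greedy selection therefore gives at least $e^{d/8}$ points with pairwise distances greater than $d/4$. If $B^M<e^{d/8}$, two of them, $x$ and $x'$, share a cell in every member. The rectangle with rows $x,x'$ and columns $x,-x$ then has $\chi>\lambda$ and $\bar\tau=0$. By (3), $\delta\ge\log\cosh(\lambda/4)$, a contradiction.

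**(b)** Let $\tau^\omega(x,y)$ be the statistic for rows $x,-x$ and columns $y,-y$. Here $\chi=4\lambda\theta$ with $\theta=\langle x,y\rangle/d$. The matrix $\tau^\omega$ depends on $y$ only through
$$
\ell=(q^\omega(y),q^\omega(-y)),
$$
which takes at most $B^2$ values. By (F1), $\bar\tau(x,y)=\langle\phi(x),\psi(y)\rangle$ with $\max|\phi|\max|\psi|\le B$.

Let $\mathbb E_\rho$ refer to the correlated signs of (F3), drawn independently of $\omega$. The Fourier–Walsh expansion gives
$$
f(\rho):=\mathbb E_\rho\,\bar\tau=\sum_{S\subseteq[d]}\langle\widehat\phi(S),\widehat\psi(S)\rangle\rho^{|S|} .
$$
By Cauchy–Schwarz and Parseval's identity, this polynomial satisfies $|f|\le B$ on the complex unit disc. Since $\mathbb E_\rho(\theta-\rho)^2\le1/d\le\delta$, (3) gives
$$
|f(\rho)-\tanh(\lambda\rho)|\le\varepsilon:=(\lambda+2)\sqrt\delta\qquad(-1\le\rho\le1). \tag{12}
$$

Put $g(\rho)=f(\rho)\cosh(\lambda\rho)-\sinh(\lambda\rho)$. Then $|g|\le\varepsilon\cosh\lambda$ on $[-1,1]$ and $|g|\le2B\cosh\lambda$ on the disc, while $|g(\mathrm i\pi/(2\lambda))|=1$. At this point the exponent in (F4) satisfies $\vartheta\le2/\lambda$. As $\varepsilon\le2B$,
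$$
1\le\varepsilon^{1-2/\lambda}(2B)^{2/\lambda}\cosh\lambda .
$$
Rearranging gives $B\ge c_\lambda\delta^{-(\lambda-2)/4}$.

**(c)** For a positive member, let $\chi^\omega$ be the log cross-ratio of its coarse kernel at the labels of the same rectangle. On every query with this support, the member returns the coupling with odds ratio $e^{\chi^\omega}$. This includes coinciding labels, where $\chi^\omega=0$. In particular, $\tau^\omega=\tanh(\chi^\omega/4)$.

Give both endpoints the weights $(\frac14,\frac34)$. At log odds ratio $u$, the off-diagonal entry $v$ solves $(\frac14-v)(\frac34-v)=e^uv^2$. Hence
$$
v(u)=\frac{3/8}{1+U(u)},\qquad U(u)=\tfrac12\sqrt{1+3e^u}.
$$
Exchanging the roles of $y$ and $-y$ gives a second query, with entry $v(-u)$. Define
$$
\Psi(u)=\tfrac38-v(u)-v(-u)=\frac38\cdot\frac{\sqrt{(5+3\cosh u)/8}-1}{(1+U(u))(1+U(-u))} .
$$
This function is positive for $u\ne0$, has a zero of order exactly two at $0$, and tends to $1/8$ as $|u|\to\infty$. It is therefore bounded above and below by constant multiples of $\tanh^2(u/4)$. Pinsker's inequality for the two queries gives $\mathbb E\Psi(\chi^\omega)\le\Psi(\chi)+2\sqrt{2\delta}$. Thus, for all $x,y$,
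$$
\mathbb E\,\tau^\omega(x,y)^2\le C(\theta^2+\sqrt\delta). \tag{13}
$$

Take $\rho=\delta^{1/4}$, and let $p_\rho,p_0$ be the laws of $(\omega,x,\ell)$ at correlations $\rho$ and $0$. The statistic $\tau^\omega$ is a function of this triple. By (13), its second moment is at most $C\rho^2$ under both laws. By (12), its two means differ by at least $\tanh(\lambda\rho)-2\varepsilon\ge\rho$. Cauchy–Schwarz gives
$$
\rho^2\le2\sum(\tau^\omega)^2(p_\rho+p_0)\ \sum\big(\sqrt{p_\rho}-\sqrt{p_0}\big)^2\le C\rho^2\,\mathrm{KL}(p_\rho\|p_0).
$$
Given $\omega$, the law $p_0$ is the product of the marginals of $p_\rho$. By (F3),
$$
\mathrm{KL}(p_\rho\|p_0)=I(x;\ell\mid\omega)\le\rho^2I(y;\ell\mid\omega)\le2\rho^2\log B .
$$
Combining the last two displays gives $\log B\ge c_\lambda\rho^{-2}=c_\lambda\delta^{-1/2}$. □
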